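# Multi-Layer Sequential Editing without Replay: Optimal Rates of Batch Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A sequential *locate-then-edit* method can reproduce batch editing exactly when the keys and residuals of past edits stay fixed. In multi-layer editors such as MEMIT they do not stay fixed, because every update to an early layer makes the statistics stored for later layers stale. We determine how closely batch editing can be followed without revisiting past edits. For an arbitrary set of $t$ edits arriving in random order, accumulating the stale statistics leaves a worst-case gap of $\Theta(t^{-1/2})$. We give a **checkpoint editor** that retains no past edit, uses $O(\log t)$ forward passes per new edit, and has gap $O(\sqrt{\log t}/t)$. This rate is optimal. For $b$ ranging from polylogarithmic to linear in $t$, the best worst-case gap of any editor whose memory could hold $b$ edits is $\Theta(\sqrt{\log(t/b)}/t)$. The lower bound is information-theoretic and already holds for a ReLU network with two edited layers. Under adversarial order the optimal gap is instead $\Theta(b^{-1/2})$.

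## 1 Introduction

Locate-then-edit methods insert facts into a language model by solving a least-squares problem in a few feed-forward layers (Meng et al., 2023). When facts arrive one at a time, the natural target is the model that a single batch edit would have produced. Liu et al. (2026) show that two running sums per layer suffice to reach this target, provided that the layers have independent objectives.

The original multi-layer MEMIT does not meet that condition. It edits the layers in order, and it reads the keys and residuals of each layer from a model whose earlier layers have already been changed. A new edit therefore alters the contribution of every old edit to the later layers. Liu et al. (2026, Appendix H) run their accumulators in this setting. After 10,000 CounterFact edits they report a success rate of 89.7%, against 92.1% for batch editing, and they attribute the difference to outdated statistics. Recomputing those statistics directly would require keeping all $t$ edits and passing each through the model again at every step.

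This leads to two questions. (1) How large is the error caused by stale statistics? (2) How much of it is unavoidable once the old edits are gone?

We answer both up to constant factors. First, for edits arriving in random order, stale statistics cost $\Theta(t^{-1/2})$. This is the scale of the error made by discarding half of the edits. Second, almost all of that error can be removed, because *new* edits can measure how the statistics of the *old* edits have drifted. Doing so at logarithmically many time scales gives a gap of $O(\sqrt{\log t}/t)$, within a factor $\sqrt{\log t}$ of the influence of one edit. The remaining factor cannot be removed even with memory for $t^{0.99}$ edits.

## 2 Related Work

### 2.1 Batch-Equivalent Model Editing

AlphaEdit (Fang et al., 2025) protects earlier edits through their Gram matrix. SimIE (Guo et al., 2025), the recursive least-squares editor of Wang et al. (2026), and the editor of Liu et al. (2026) update the solution of a cumulative objective. These recursions treat past keys and residuals as fixed. Liu et al. (2026) is the closest work: it identifies cross-layer dependencies as the obstacle and measures their effect experimentally. We know of no earlier rate for the resulting gap, and no lower bound of the kind proved here.

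### 2.2 One-Pass Estimation and Drift Correction

Several ingredients of our editor are known. Estimating the drift of old statistics by passing new data through both an old and a new model is the idea of semantic drift compensation (Yu et al., 2020). Telescoping such differences underlies multilevel Monte Carlo (Giles, 2008) and variance-reduced optimization (Johnson and Zhang, 2013; Nguyen et al., 2017). Tree-structured versions appear in Asi et al. (2021) and Woodruff et al. (2022). Our checkpoint schedule resembles the pyramidal snapshots of Aggarwal et al. (2003), and the analysis uses the martingale structure of sampling without replacement (Serfling, 1974).

One-pass estimators can match the statistical risk of the batch solution (Frostig et al., 2015; Li et al., 2022), in some cases by storing derivative matrices (Luo and Song, 2020). Our target is finer: the distance to the batch solution of the very same data, for an arbitrary data set and without derivatives.

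The benefit of random order for streaming algorithms goes back to Munro and Paterson (1980). Dagan et al. (2019) prove memory lower bounds for streaming regression with fixed features. Our lower bound starts from a standard entropy inequality (see Russo and Zou, 2016) and shows that the losses at different time scales add up orthogonally.

## 3 Background

**Cross-Layer Dependencies.** Let $\theta=(\Delta^1,\dots,\Delta^L)$ collect the updates to the $L$ edited layers. At layer $\ell$, an edit $z$ has a key $k^\ell(z;\theta)$ and a residual $r^\ell(z;\theta)$. Both depend only on $\Delta^1,\dots,\Delta^{\ell-1}$. In MEMIT,

$$r^\ell(z;\theta)=\frac{v(z)-h(z;\Delta^1,\dots,\Delta^{\ell-1})}{L-\ell+1},$$

where $h$ is the hidden state after the last edited layer and $v(z)$ is its desired value, computed on the original model.

**Batch Editing.** Let $C^\ell$ be the weighted Gram matrix of the pretrained keys. Given $z_1,\dots,z_t$, batch editing sets, for $\ell=1,\dots,L$ in turn,

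$$\Delta^\ell=\Big(\sum_{s\le t}r_s^\ell k_s^{\ell\top}\Big)\Big(C^\ell+\sum_{s\le t}k_s^\ell k_s^{\ell\top}\Big)^{-1}.\tag{1}$$

All keys and residuals are evaluated at the updates already computed.

## 4 Method

### 4.1 Problem Formulation

Write

$$\phi(z;\theta)=\big(k^\ell k^{\ell\top},\,r^\ell k^{\ell\top}\big)_{\ell\le L},\qquad \phi_0=(C^\ell,0)_{\ell\le L},\qquad P_{s:t}\,\phi(\theta)=\frac1{t-s}\sum_{s<j\le t}\phi(z_j;\theta).$$

An estimated Gram matrix need not be invertible, so in each layer we use the safeguarded solver

$$\Psi(A,B)=\Pi_\rho\big(\Pi_{\rho'}(B)\,[A]_\alpha^{-1}\big).$$

Here $[A]_\alpha$ raises the eigenvalues of the symmetric matrix $A$ to at least $\alpha$, and $\Pi_\rho$ projects onto the Frobenius ball of radius $\rho$. Thus $\Psi$ takes values in $\Theta=\{\theta:\|\Delta^\ell\|_F\le\rho\text{ for all }\ell\}$. Set $\theta_0^*=0$ and define

$$\theta_t^*=\Psi\big(\phi_0/t+P_{0:t}\,\phi(\theta_t^*)\big).\tag{2}$$

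One sweep over the layers solves this equation. When the safeguards are inactive, its solution is exactly (1).

**Definition 4.1 (Sequential Editor).** A sequential editor receives $z_1,z_2,\dots$ once each. From its current state and $z_t$ it produces weights $\theta_t$ and a new state. Everything that it reuses later counts as part of the state.

**Definition 4.2 (Batch Gap).** Fix any multiset of $t$ edits. The gap of an editor is

$$\mathrm{gap}_t=\big(\mathbb E\|\theta_t-\theta_t^*\|_F^2\big)^{1/2}.$$

The expectation is over the editor's random choices and, unless an order is specified, a uniformly random order of the edits.

The edits themselves need not be random. Independent and identically distributed streams are covered by conditioning on their multiset.

### 4.2 Checkpoint Editing

Suppose that the weights $\theta_\tau$ are saved at time $\tau$. Every later edit can be evaluated at this checkpoint when it arrives. Early checkpoints are far from the final weights, but they are evaluated on almost all edits. Late checkpoints are evaluated on few edits, but they are close to the final weights. We therefore space the checkpoints geometrically from *both* ends of the stream.

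Let $\operatorname{low}(n)$ be the largest power of two dividing $n$. Given $N\ge1$, call $n\in\{1,\dots,N-1\}$ *recent* if $N-n<3\operatorname{low}(n)$. The grid

$$\mathcal T(N)=\{0=n_0<n_1<\dots<n_q=N-1\}$$

consists of $0$, the powers of two below $N$, and the recent indices.

At time $t$, take $N=t$ and $\tau_i=n_i$. Starting from $\theta_0=0$, the checkpoint editor computes

$$\hat\mu_t(\theta)=\phi(z_t;\theta)+\sum_{i<q}\big(P_{\tau_i:t}-P_{\tau_{i+1}:t}\big)\phi(\theta_{\tau_i}),\qquad \theta_t=\Psi\big(\phi_0/t+\hat\mu_t(\theta_t)\big).\tag{3}$$

Again one sweep over the layers suffices. If $\phi$ does not depend on $\theta$, then $\hat\mu_t$ telescopes to $P_{0:t}\phi$. Apart from the safeguards, (3) then reduces to the batch-equivalent editor of Liu et al. (2026).

The editor can also use a buffer, controlled by an integer $b\ge1$. For $t<2b-1$ it keeps all edits and outputs $\theta_t^*$. Afterwards it takes $N=\lfloor(t+1)/b\rfloor-1$ and $\tau_i=b(n_i+1)-1$, and uses

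$$\hat\mu_t(\theta)=\frac1t\sum_{s\le\tau_0}\phi(z_s;\theta)+\frac{t-\tau_0}{t}\Big[P_{\tau_q:t}\,\phi(\theta)+\sum_{i<q}\big(P_{\tau_i:t}-P_{\tau_{i+1}:t}\big)\phi(\theta_{\tau_i})\Big].\tag{4}$$

The case $b=1$ is (3).

**Theorem 4.1 (Cost of Checkpoint Editing).** *The checkpoint editor does not need to know the length of the stream. Between edits it stores at most $3b-3$ past edits and $O(\log(2+t/b))$ copies of the weights and statistics. For $b=1$ it stores no past edit and evaluates $\phi$ only on the current edit, at $O(\log(2+t))$ weight settings.*

The proof is in Appendix A.

## 5 Gap Analysis

**Assumption 5.1 (Boundedness, Continuity and Invertibility).**

1. For every edit, layer and $\theta\in\Theta$, we have $\|k^\ell\|\le C_k$, $\|r^\ell\|\le C_r$ and $\|C^\ell\|_F\le C_0$. The solver uses $\rho'=C_kC_r$.
2. For every edit and layer, $k^\ell$ and $r^\ell$ are $\Lambda$-Lipschitz on $\Theta$.
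3. For the $t$ edits under consideration, the solution of (1) lies in $\Theta$, and each matrix inverted in (1) is at least $\alpha tI$.

Conditions 1 and 3 are multi-layer forms of the assumptions of Liu et al. (2026). Condition 3 is used only to identify (2) with (1), and it need not hold for prefixes of the stream. Condition 2 allows non-smooth activations such as ReLU. We compare three editors.

**Reservoir Editing (RS).** Keep a uniform sample of $b$ edits (Vitter, 1985) and solve (2) on the sample.

**Accumulating Editing (AC).** Evaluate each edit once, with the earlier layers as they are at its own step:

$$\theta_t=\Psi\Big(\frac{\phi_0}{t}+\frac1t\sum_{s\le t}\phi(z_s;\theta_s)\Big).$$

This formalizes the Fixed-$\mathbf v$ scheme of Liu et al. (2026).

**Checkpoint Editing (CP).** Use the editor of Section 4.2.

**Theorem 5.1 (Upper Bounds).** *Under Assumption 5.1, for all $t,b\ge1$,*

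$$\mathrm{gap}_t^{\mathrm{RS}}\le\frac K{\sqrt b},\qquad \mathrm{gap}_t^{\mathrm{AC}}\le\frac K{\sqrt t},\qquad \mathrm{gap}_t^{\mathrm{CP}}\le\frac{K\sqrt{\log(2+t/b)}}{t}.$$

*The constant $K$ depends only on $L,\rho,\alpha,C_k,C_r,C_0,\Lambda$. The first bound also holds for every fixed order.*

**Theorem 5.2 (Lower Bounds).** *There is an absolute constant $c>0$ with the following property. For every power of two $D$, there are a ReLU network with hidden size $4D$ and two MEMIT-edited layers, and a family of edits of $3D$ bits each. Every multiset of these edits satisfies Assumption 5.1 with absolute constants, and:*

*(a) For every $t\ge2$, some multiset has $\mathrm{gap}_t^{\mathrm{AC}}\ge c/\sqrt t$.*

*Now let $1\le b\le c\min(t,D)$. Consider any sequential editor, possibly randomized and aware of $t$, whose state has at most $bD$ bits.*

*(b) Some multiset in random order has $\mathrm{gap}_t\ge c\sqrt{\log(t/b)}/t$.*

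*(c) Some fixed sequence has $\mathrm{gap}_t\ge c/\sqrt b$.*

Both theorems are proved in Appendix B. On the network of Theorem 5.2, a finite-precision checkpoint editor uses $O(bD+D\log t\,\log(tD))$ bits. The bounds therefore match throughout the range $\log t\,\log(tD)\lesssim b\lesssim\min(t,D)$:

| Order | Editor | Worst-case gap |
|---|---|---|
| adversarial | best with memory for $b$ edits | $\Theta(b^{-1/2})$ |
| random | accumulating | $\Theta(t^{-1/2})$ |
| random | best with memory for $b$ edits | $\Theta\big(\sqrt{\log(t/b)}/t\big)$ |

The last rate has a short explanation. A checkpoint saved at time $\tau$ has squared distance about $1/\tau-1/t$ from the final batch solution. An average over the edits after $\tau$ has variance about $1/(t-\tau)-1/t$. The error at that scale is their product, and

$$\Big(\frac1\tau-\frac1t\Big)\Big(\frac1{t-\tau}-\frac1t\Big)=\frac1{t^2}$$

for every $\tau$. Each of the logarithmically many scales contributes the same amount.

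The upper bound does not require one-directional dependencies. Theorem B.2 proves it for any contractive dependence on $\theta$, with a buffer of constant size. For example, take $M$-smooth, $(M/\kappa)$-strongly convex losses $f_z$ with bounded gradients on a ball. Put $\phi(z;\theta)=\theta-\nabla f_z(\theta)/M$ and $\phi_0=0$, and let $\Psi$ project onto the ball. With $b=O(\kappa^2)$, one random-order pass using only gradients then tracks the empirical minimizer on the ball to within $O(\sqrt{\log t}/t)$.

## 6 Conclusion and Limitations

Cross-layer dependencies cost far less than the behavior of stale accumulators suggests. In random order, an editor that discards every edit can stay within $O(\sqrt{\log t}/t)$ of batch editing. Memory for $t^{1-\epsilon}$ edits improves the worst case by only a constant factor. In adversarial order, the gap is governed by memory alone.

These results are theoretical, and we have not tested the editor on language models. The constant $K$ depends on conditioning and can be exponential in $L$, so the rates do not show that the improvement is visible at 10,000 edits. At that scale the text of the edits also takes less space than one Gram matrix. The potential benefit is the logarithmic number of forward passes and not having to retain the edits. Finally, the lower bound is a worst-case statement about a constructed network in which all edits share a key.

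## Appendix A. Implementation of Checkpoint Editing

Throughout the appendices, $c_1,c_2,\dots$ are absolute constants.

**Lemma A.1.** *The grid $\mathcal T(N)$ has the following properties.*

*(a) $q\le3\log_2N+3$. An index that leaves the grid never returns.*

*(b) $n_{i+1}-n_i\le\min(n_i+1,\,N-n_{i+1})$.*

*(c) $\sum_i\big(\frac1{n_i+1}+\frac1{N-n_i}\big)\le c_1$.*

*(d) The successor of $0$ is $1$. The successor of $n>0$ has the form $n+2^j$ with $2^j\le\operatorname{low}(n)$, and at most three indices of this form belong to the grid at once.*

*Proof.* (a) Each value of $\operatorname{low}$ accounts for at most one power of two and two recent indices. The condition for being recent becomes stricter as $N$ grows.

(b) The interval $(n_i,2n_i+1]$ contains a power of two. Either that power is in the grid or $N-1$ is smaller, which gives the first bound. For the second, choose $j$ with $2^j\le N-n_{i+1}<2^{j+1}$. Let $x$ be the largest multiple of $2^j$ strictly below $n_{i+1}$. Then $N-x<3\cdot2^j$, so $x$ is zero or recent. Hence $n_{i+1}-n_i\le n_{i+1}-x\le2^j$.

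(c) Zero and the powers of two contribute at most $3$ to the first sum. Recent indices exceed $N/4$, so by (a) they contribute $O(1)$.

In the second sum, a recent index with $2^j\le N-n<2^{j+1}$ has $\operatorname{low}(n)>2^j/3$. There are at most three such indices for each $j$, so recent indices contribute at most $6$. Among zero and the powers of two, all but the largest are below $N/2$, so they contribute $O(1)$.

(d) The first statement is clear. Let $n>0$ be in the grid and put $a=\operatorname{low}(n)$. If $n+a<N$, then $n+a$ is in the grid: it is a power of two if $n$ is, and recent if $n$ is. So the successor of $n$ is $n+x$ with $x\le a$.

Suppose that $x$ is not a power of two. Then $\operatorname{low}(n+x)=\operatorname{low}(x)$, so $n+x$ is not a power of two and must be recent. The index $n'=n+x-\operatorname{low}(x)$ has $\operatorname{low}(n')\ge2\operatorname{low}(x)$ and $N-n'<4\operatorname{low}(x)$. It is therefore recent and lies strictly between $n$ and $n+x$, a contradiction.

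Finally, for $2^j<a$, membership of $n+2^j$ requires $2^j<N-n<4\cdot2^j$. This allows at most two values of $j$. ∎

**Proof of Theorem 4.1.** Keep a checkpoint for each index in $\mathcal T(N)\cup\{N\}$. For each checkpoint $\theta_\tau$, maintain running sums of $\phi(z_s;\theta_\tau)$. One sum starts after time $\tau$, and one starts after the time of each possible successor listed in (d). Delete a sum when either of its two indices leaves the grid.

By (a), nothing deleted is needed again. By (d), each checkpoint carries $O(1)$ sums. These sums supply all the checkpoint terms in (4). The remaining terms use the first $b-1$ edits and the last $t-\tau_q\le2b-1$ edits, one of which is the current edit. ∎

## Appendix B. Analysis of the Batch Gap

### B.1 Upper Bounds

We first work in a more general setting. Weights and statistics lie in Euclidean spaces, $\Theta$ is closed and contains $0$, and

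$$\Psi\text{ is 1-Lipschitz into }\Theta,\qquad \phi(z;\cdot)\text{ is }\gamma\text{-Lipschitz with }\gamma<1,\qquad \|\theta\|,\ \|\phi(z;\theta)\|,\ \|\phi_0\|\le G\tag{5}$$

for all $z$ and all $\theta\in\Theta$. The equations defining $\theta_t^*$ and the editors then have unique solutions by the contraction principle. Write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$ and $K_0=4G/(1-\gamma)$.

We use the variance formula for a uniform sample $S$ of size $m$, drawn without replacement from $x_1,\dots,x_n$ with $n\ge2$:

$$\mathbb E\|\bar x_S-\bar x\|^2=\Big(\frac1m-\frac1n\Big)\frac{\sum_j\|x_j-\bar x\|^2}{n-1}\le2\Big(\frac1m-\frac1n\Big)\max_j\|x_j\|^2.\tag{6}$$

**Lemma B.1.** *Under (5), for $t\ge1$ edits in random order and $0\le\tau\le t$,*

$$\|\theta_\tau^*-\theta_t^*\|_{L^2}\le K_0\sqrt{\frac{t-\tau}{t(\tau+1)}}.$$

*Proof.* The cases $\tau=0$ and $\tau=t$ are immediate. Otherwise, subtracting the two fixed-point equations gives

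$$(1-\gamma)\|\theta_\tau^*-\theta_t^*\|\le\|(P_{0:\tau}-P_{0:t})\phi(\theta_t^*)\|+G\Big(\frac1\tau-\frac1t\Big).$$

Since $\theta_t^*$ does not depend on the order, (6) applies. The right side has $L^2$ norm at most $(1+\sqrt2)G\sqrt{1/\tau-1/t}$. Now use $\tau+1\le2\tau$. ∎

**Theorem B.2.** *Under (5), if $b\ge48c_1\gamma^2/(1-\gamma)^2$, the checkpoint editor satisfies*

$$\|\theta_t-\theta_t^*\|_{L^2}\le\frac{c_2\,\gamma G}{(1-\gamma)^2}\cdot\frac{\sqrt{\log(2+t/b)}}{t}.$$

*Proof.* Let $e_t$ be the supremum of the left side over all multisets of $t$ edits. Put $E_t=\max_{0\le s\le t}(s+1)e_s$, which is finite. We have $e_t=0$ for $t<2b-1$. Fix $t\ge2b-1$ and a multiset.

**Step 1: An error identity.** If every weight argument in (4) is replaced by $\theta_t^*$, the expression telescopes to $P_{0:t}\phi(\theta_t^*)$. Define

$$f_i(z)=\phi(z;\theta_{\tau_i})-\phi(z;\theta_t^*),\qquad X_i=(P_{\tau_i:t}-P_{\tau_{i+1}:t})f_i .$$

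Then

$$\hat\mu_t(\theta_t^*)-P_{0:t}\,\phi(\theta_t^*)=\frac{t-\tau_0}{t}\sum_{i<q}X_i .$$

The map $\hat\mu_t$ is $\gamma$-Lipschitz, so

$$(1-\gamma)\|\theta_t-\theta_t^*\|\le\Big\|\sum_{i<q}X_i\Big\|.\tag{7}$$

**Step 2: Orthogonality.** Let $\mathcal F_s=\sigma(z_1,\dots,z_s)$. Because the full multiset is fixed, $\mathcal F_s$ also determines the multiset of edits after time $s$. Hence $f_i$ is $\mathcal F_{\tau_i}$-measurable and $X_i$ is $\mathcal F_{\tau_{i+1}}$-measurable.

Given $\mathcal F_{\tau_i}$, the edits after $\tau_{i+1}$ are a uniform sample of those after $\tau_i$. Thus $\mathbb E[X_i\mid\mathcal F_{\tau_i}]=0$, and the $X_i$ are orthogonal. By (6),

$$\mathbb E\Big\|\sum_{i<q}X_i\Big\|^2\le2\gamma^2\sum_{i<q}w_i\,\|\theta_{\tau_i}-\theta_t^*\|_{L^2}^2,\qquad w_i=\frac1{t-\tau_{i+1}}-\frac1{t-\tau_i}.\tag{8}$$

**Step 3: The weights.** Put $x=\tau_i+1$, $y=t-\tau_{i+1}$ and $\delta=\tau_{i+1}-\tau_i$. For every $j$ we have $\tau_j+1=b(n_j+1)$ and $t-\tau_j\ge b(N-n_j)$. Lemma A.1(b) therefore gives $\delta\le\min(x,y)$. Also $t<x+\delta+y\le3\max(x,y)$, so $\delta t\le3xy$. Consequently

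$$w_i=\frac{\delta}{y(t-\tau_i)}\le\frac{3(\tau_i+1)}{t(t-\tau_i)}.$$

Together with Lemma A.1(c), this yields

$$\sum_{i<q}w_i\frac{t-\tau_i}{t(\tau_i+1)}\le\frac{3q}{t^2},\qquad \sum_{i<q}\frac{w_i}{(\tau_i+1)^2}\le\frac3{t(t+1)}\sum_{i<q}\Big(\frac1{\tau_i+1}+\frac1{t-\tau_i}\Big)\le\frac{3c_1}{b\,t(t+1)}.\tag{9}$$

**Step 4: Closing the recursion.** Conditional on which edits occupy the first $\tau$ positions, their order is uniform. Lemma B.1 then gives

$$\|\theta_\tau-\theta_t^*\|_{L^2}\le\frac{E_t}{\tau+1}+K_0\sqrt{\frac{t-\tau}{t(\tau+1)}}.$$

Insert this into (8), and apply Minkowski's inequality, (9) and (7). Using $t+1\le2t$, we obtain

$$(t+1)e_t\le\frac{\sqrt2\,\gamma}{1-\gamma}\Big(2K_0\sqrt{3q}+\sqrt{6c_1/b}\;E_t\Big).$$

The assumption on $b$ makes the coefficient of $E_t$ at most $1/2$. The same inequality holds at all earlier times, and at each of them $q=O(\log(2+t/b))$. Taking the maximum over these times and subtracting $E_t/2$ proves the theorem. ∎

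**Proof of Theorem 5.1.**

**Step 1: Reduction to (5).** In each layer, $\phi$ is $\Lambda_\phi$-Lipschitz in the earlier updates, with $\Lambda_\phi=(3C_k+C_r)\Lambda$. The maps $[\cdot]_\alpha$ and $\Pi$ are projections onto convex sets. The identity $A^{-1}-A'^{-1}=A^{-1}(A'-A)A'^{-1}$ then shows that $\Psi$ is $\Lambda_\Psi$-Lipschitz, with $\Lambda_\Psi=1/\alpha+C_kC_r/\alpha^2$.

For $0<\zeta<1$, give weights the norm $(\sum_\ell\zeta^{2\ell}\|\Delta^\ell\|_F^2)^{1/2}$. Give statistics the analogous norm multiplied by $\Lambda_\Psi$. Then $\Psi$ is 1-Lipschitz. Since layer $j$ influences only layers $\ell>j$, the map $\phi$ has Lipschitz constant

$$\gamma=\Lambda_\Psi\Lambda_\phi\,\zeta/\sqrt{1-\zeta^2}.$$

Choose $\zeta$ so small that $\gamma\le1/4$ and $48c_1\gamma^2/(1-\gamma)^2\le1$. Now (5) holds, with $G$ depending only on the constants listed in the theorem. Returning to the Frobenius norm costs a factor $\zeta^{-L}$.

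**Step 2: The three editors.** The bound for CP is Theorem B.2, which now applies to every $b\ge1$.

For RS with $b\le t$, the sample has the law of the first $b$ edits of a random order, so Lemma B.1 applies. For $b>t$ its gap is zero.

For AC, define $e_t$ as before. Then

$$e_t\le\frac\gamma t\sum_{s\le t}\Big(e_s+\frac{K_0}{\sqrt s}\Big).$$

With $M_t=\max_{1\le s\le t}\sqrt s\,e_s$, this implies $M_t\le2\gamma(M_t+K_0)$. Hence $M_t\le K_0$. ∎

**Finite precision.** For a horizon $t$, round every stored statistic and checkpoint toward zero, with norm error at most $t^{-2}$ per evaluation. At each time $s\le t$, this adds $O((q+1)t^{-2})$ to the recursion for $e_s$ in Theorem B.2, which leaves the rate unchanged. On the network below it needs $O(\log(tD))$ bits per stored number. With Theorem 4.1, this gives the bit count stated in Section 5.

### B.2 Tightness of the Upper Bounds

We prove Theorem 5.2.

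**Step 1: The network.** The hidden state has four blocks $(\varepsilon,\eta,u,o)\in(\mathbb R^D)^4$. Both edited layers have scalar key $k=1$, pretrained weight zero, and $C^\ell=2$. So layer $\ell$ adds $\Delta^\ell$ to the hidden state.

Let $H$ be an orthogonal Hadamard matrix, with entries $\pm D^{-1/2}$. Between the edited layers, a frozen block adds

$$F=\big|\varepsilon+H(|\eta+u|-\mathbf 1)\big|-\mathbf 1$$

to $o$, where absolute values are taken coordinatewise. This is a ReLU network of width $O(D)$, and $F$ is 2-Lipschitz. If $\varepsilon,\eta\in\{\pm1\}^D$ and $\|u\|\le1$, then

$$F=Ju,\qquad J=\operatorname{diag}(\varepsilon)\,H\operatorname{diag}(\eta),$$

and $J$ is orthogonal.

An edit is a triple $(\varepsilon,\eta,x)$ of sign vectors. Its input is $(\varepsilon,\eta,0,0)$, and its desired value is $(\varepsilon,\eta,2x/\sqrt D,0)$. Put

$$p_s=\frac1{(s+2)\sqrt D}\sum_{j\le s}x_j,\qquad\text{so that }\|p_s\|\le1.$$

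With the MEMIT residuals, (1) gives

$$\Delta^1=(0,0,p_t,0),\qquad \Delta^2=\frac1{t+2}\sum_{s\le t}\big(0,\;0,\;2x_s/\sqrt D-p_t,\;-J_sp_t\big).\tag{10}$$

Assumption 5.1 holds with $\rho=4$, $\alpha=C_k=1$, $C_0=2$, $\Lambda=3$ and $C_r=14$.

**Step 2: The edits.** Let all $\varepsilon_s,\eta_s$ be independent and uniform. Independently of them, draw $\xi$ uniformly from $[-1,1]^D$. Given $\xi$, let all entries $x_{s,j}$ be independent signs with mean $\xi_j$. The resulting stream is exchangeable. A lower bound on its mean squared error therefore holds for some fixed multiset in random order.

Let $\mathcal F_s$ be generated by the first $s$ edits and all the editor's random choices. Laplace's rule of succession gives

$$\mathbb E[x_{s+1}\mid\mathcal F_s]=\mathbb E[\xi\mid\mathcal F_s]=\sqrt D\,p_s .$$

Thus $p_s$ is a martingale, with increments $(x_{s+1}/\sqrt D-p_s)/(s+3)$. Each step multiplies the conditional mean of $1-Dp_{s,j}^2$ by $1-(s+3)^{-2}$, and these factors telescope. So for $\tau<\tau'$, the increment $g=p_{\tau'}-p_\tau$ has a diagonal conditional covariance with entries $(1-Dp_{\tau,j}^2)\,\omega/D$, where

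$$\omega=\frac{\tau'-\tau}{(\tau+3)(\tau'+2)}.$$

Since $\mathbb E[Dp_{\tau,j}^2]\le\mathbb E\xi_j^2=1/3$, we get

$$\mathbb E[gg^\top\mid\mathcal F_\tau]\preceq\frac\omega DI,\qquad \mathbb E\|g\|^2\ge\frac23\,\omega.\tag{11}$$

**Step 3: Proof of (a).** The accumulating editor computes $\Delta^1$ exactly, but it uses $p_s$ in place of $p_t$ in the $s$-th term of (10). Its error in the $u$ block of $\Delta^2$ is

$$\frac1{t+2}\sum_{s\le t}(p_t-p_s)=\frac1{t+2}\sum_{j=2}^t(j-1)(p_j-p_{j-1}).$$

By orthogonality and (11), its mean squared norm is at least

$$\frac2{3(t+2)^2}\sum_{j=2}^t\Big(\frac{j-1}{j+2}\Big)^2\ge\frac{t-1}{24(t+2)^2}.$$

**Step 4: What a small state can retain.**

**Lemma B.3.** *Let $Y=J_1+\dots+J_n$ be formed from independent uniform sign vectors. Let $\mathcal H$ be a σ-field that determines the $\eta_s$ and is independent of $(\varepsilon_1,\dots,\varepsilon_n)$. Let $S$ be a random variable with at most $2^{bD}$ values. If $\min(n,D)\ge c_3b$, then*

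$$\mathbb E\big\|\mathbb E[Y\mid\mathcal H,S]\big\|_F^2\le nD/6.$$

*Proof.* Condition on $\mathcal H$. Put $Q=[\eta_1,\dots,\eta_n]$ and $\nu=\|Q\|_{\mathrm{op}}^2/D$. For $\|U\|_F=1$, we have

$$\langle U,Y\rangle=\sum_s\varepsilon_s^\top(U\circ H)\eta_s,$$

where $\circ$ is the entrywise product. This is a Rademacher sum whose squared coefficients total $\|(U\circ H)Q\|_F^2\le\nu$. Hence $\mathbb E e^{\lambda\langle U,Y\rangle}\le e^{\lambda^2\nu/2}$.

Consider a value of $S$ with probability $\pi$ and conditional mean $\hat Y\ne0$. Take $U=\hat Y/\|\hat Y\|_F$. Jensen's inequality gives $\pi e^{\lambda\|\hat Y\|_F}\le e^{\lambda^2\nu/2}$ for every $\lambda$, so $\|\hat Y\|_F^2\le2\nu\log(1/\pi)$. The entropy of $S$ is at most $bD\log2$, so the average over $S$ is at most $2b\|Q\|_{\mathrm{op}}^2$.

A $D\times n$ matrix of independent signs satisfies $\mathbb E\|Q\|_{\mathrm{op}}^2\le c_4(n+D)$ (Vershynin, 2018, Theorem 4.4.5). The lemma follows with $c_3=24c_4$. ∎

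**Step 5: The loss at one time scale.** Let $m=\lceil c_3b\rceil$ and $T_i=2^im$. Let $R$ be the largest integer with $T_{R+1}\le t$. For $1\le i\le R$, define

$$I_i=(T_{i-1},T_i],\qquad Y_i=\sum_{s\in I_i}J_s,\qquad g_i=p_{T_{i+1}}-p_{T_i}.$$

Let $\mathcal G_i$ be generated by the editor's random choices, its state after step $T_i$, and all the data except $(\varepsilon_s)_{s\in I_i}$. The editor's final output is $\mathcal G_i$-measurable. Set

$$\hat Y_i=\mathbb E[Y_i\mid\mathcal G_i],\qquad \tilde Y_i=Y_i-\hat Y_i,\qquad Z_i=\tilde Y_i\,g_i .$$

The omitted signs are independent of all other data. The state partitions their possible values in a way that does not depend on the edits after $T_i$. Hence $\hat Y_i$ and $\tilde Y_i$ are $\mathcal F_{T_i}$-measurable.

Write $n=T_i/2\ge m$, and let $\omega$ be the constant in (11) for $g_i$. Then

$$n\omega=\frac{T_i^2}{4(T_i+1)(T_i+3)}\ge\frac1{15}.$$

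The $J_s$ are independent, centered orthogonal matrices, and they are independent of $g_i$. Therefore

$$\mathbb E\|Y_ig_i\|^2=n\,\mathbb E\|g_i\|^2\ge\tfrac23n\omega.$$

On the other hand, (11) and Lemma B.3 give $\mathbb E\|\hat Y_ig_i\|^2\le n\omega/6$. By the triangle inequality in $L^2$,

$$\mathbb E\|Z_i\|^2\ge\Big(\sqrt{\tfrac23}-\sqrt{\tfrac16}\Big)^2n\omega=\frac{n\omega}6\ge\frac1{90}.\tag{12}$$

**Step 6: Proof of (b).** Let $\mathcal E$ be $t+2$ times the editor's error in the $o$ block of $\Delta^2$. We may assume that it is square integrable. By (10),

$$\mathcal E=\tilde Y_i\,p_t+(\text{a }\mathcal G_i\text{-measurable vector})$$

for each $i$. Since $g_i$ is $\mathcal G_i$-measurable, we have $\mathbb E[Z_i\mid\mathcal G_i]=0$. It follows that

$$\mathbb E\langle\mathcal E,Z_i\rangle=\mathbb E\langle\tilde Y_ip_t,\tilde Y_ig_i\rangle=\mathbb E\|Z_i\|^2 .$$

For the last equality, write $p_t=p_{T_i}+g_i+(p_t-p_{T_{i+1}})$. The first and third terms contribute zero, because $p$ is a martingale and $\tilde Y_i$ is $\mathcal F_{T_i}$-measurable.

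The $Z_i$ are mutually orthogonal, since $Z_i$ is $\mathcal F_{T_{i+1}}$-measurable and $\mathbb E[Z_i\mid\mathcal F_{T_i}]=0$. Bessel's inequality and (12) now give

$$\mathbb E\|\mathcal E\|^2\ge\sum_{i\le R}\mathbb E\|Z_i\|^2\ge\frac R{90}.$$

Here $R=\lfloor\log_2(t/m)\rfloor-1$, which is $\Omega(\log(t/b))$ when $c$ is small enough. Dividing by $(t+2)^2$ proves (b).

**Step 7: Proof of (c).** Draw $m$ independent uniform pairs $(\varepsilon,\eta)$, and let $Y$ be the sum of their matrices $J$. Present each pair $a=\lfloor t/(2m)\rfloor$ times, with $x=\mathbf 1$. Fill the remaining $t-am\ge t/2$ positions with the edit $(\mathbf 1,\mathbf 1,x)$, for a single independent uniform sign vector $x$.

Then $p_t$ equals a constant vector plus

$$g=\frac{t-am}{t+2}\cdot\frac{x}{\sqrt D}.$$

This vector is centered, independent of the first phase, and has covariance $\omega I/D$ with $\omega\ge1/16$.

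Define $\mathcal G$, $\tilde Y$ and $Z=\tilde Yg$ as in Step 5, using the state at the end of the first phase. The computation in (12) gives $\mathbb E\|Z\|^2\ge m\omega/6$. Now $\mathcal E-a\tilde Yp_t$ is $\mathcal G$-measurable, so $\mathbb E\langle\mathcal E,Z\rangle=a\,\mathbb E\|Z\|^2$ as in Step 6. By Cauchy–Schwarz,

$$\mathbb E\|\mathcal E\|^2\ge a^2m/96=\Omega(t^2/b).$$

Some fixed sequence attains at least this average. Dividing by $(t+2)^2$ proves (c). ∎
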